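# The Cost of Normality and Independence: Size Lower Bounds for Lipschitz ReLU Encoders of Gaussian Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal representations are often trained to be normal and independent across modalities, as in the DeepSuM framework. Consistency theory lets the encoders grow without bound, and leaves open how accurately an informative encoder of a given size can meet these requirements. We study this question for ReLU encoders with a fixed Lipschitz bound, on Gaussian and Gaussian location mixture inputs of fixed dimension. Our main result is a stability inequality. If two piecewise affine functions of a standard normal vector have $N$ cells, slopes at most one and $\varepsilon$-close laws, then their local intercepts and slopes have $O(\varepsilon^{1/\mathrm{poly}(N)})$-close laws. No injectivity or separation is assumed. It follows that encoders with utility bounded below violate normality in a two-class model, and independence in a one-factor model, by at least $\exp(-\mathrm{poly}(N))$. In both models we construct informative shallow networks with violation at most $\exp(-cN)$. The number of cells needed there for accuracy $\varepsilon$ is therefore $(\log(1/\varepsilon))^{\Theta(1)}$.

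## 1 Introduction

Multimodal methods commonly pass each data source through its own encoder before combining the results. In DeepSuM, Gao et al. (2025) take the encoders to be ReLU networks and reward their dependence on the response. Extending Huang et al. (2024), they also require each representation to be standard normal and the representations of different modalities to be independent.

Their analysis assumes that a target representation meets both constraints exactly. It shows that the penalized excess risk vanishes when the networks grow and the penalty weights stay bounded. This does not say how tightly the constraints can be enforced at a given size, or how large the weights can be before the encoders must discard the signal.

The related literature mostly concerns exact equality of distributions. Kong and Chaudhuri (2020) found obstructions to exact transport between Gaussian mixtures by invertible ReLU flows, and gave approximation lower bounds for other restricted flows. Kivva et al. (2022) proved identifiability results for piecewise affine images of Gaussian mixtures under weak injectivity. Wu (2026) studies maps whose affine branches are invertible. An encoder that reduces dimension has none of these invertibility properties, and exact identifiability gives no rate.

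Rates are known for finite Gaussian mixtures (Moitra and Valiant, 2010; Belinkin and Sinha, 2010). However, the output density of an encoder is not a finite Gaussian mixture. Each Gaussian term is multiplied by the measure of a moving polyhedron, and these factors can imitate changes of mean and variance. We know of no earlier stability rate for this class.

We make three contributions.

1. We prove a Hölder stability inequality for piecewise affine functions of a Gaussian vector with bounded slopes. In fixed dimension, its exponent is inverse polynomial in the number of cells.
2. We deduce lower bounds for both DeepSuM constraints, for Lipschitz encoders. The normality bound applies to Gaussian location mixtures, and the independence bound to jointly Gaussian modalities.
3. In two explicit models we construct encoders showing that the exponent must decay at least like $1/N$. This determines the necessary size in those models up to a power.

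Section 2 sets up the problem and Section 3 states the inequalities. Section 4 treats the two models, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

Write $\gamma_d=N(0,I_d)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. We use the total variation distance $d_{\rm TV}$ and the bounded Lipschitz distance
$$d_{\rm BL}(Z,\tilde Z)=\sup\{|\mathbb E\psi(Z)-\mathbb E\psi(\tilde Z)|:\ |\psi|\le1,\ \mathrm{Lip}(\psi)\le1\}.$$
They satisfy $d_{\rm BL}\le2d_{\rm TV}$.

With primes denoting independent copies of $(Z,Y)$, the squared distance covariance of Székely et al. (2007) is
$$\mathcal V[Z,Y]=\mathbb E|Z-Z'||Y-Y'|+\mathbb E|Z-Z'|\,\mathbb E|Y-Y'|-2\,\mathbb E|Z-Z'||Y-Y''|.$$
It vanishes exactly under independence. The Cauchy–Schwarz inequality gives
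$$|\mathcal V[Z,Y]-\mathcal V[\tilde Z,Y]|\le16\,\|Z-\tilde Z\|_2\|Y\|_2.\tag{1}$$

### 2.2 Encoders and Constraints

A map on $\mathbb R^p$ is *piecewise affine with $N$ cells* if it is affine on each of at most $N$ disjoint open convex polyhedra that cover $\mathbb R^p$ up to a null set. Continuity is not required. Let $\mathcal G(N,L)$ be the class of such maps that are $L$-Lipschitz. Throughout, $N\ge2$ and $L\ge1$.

A ReLU network with $\mathcal H$ hidden layers of width $\mathcal W$ has at most $(\mathcal W+1)^{p\mathcal H}$ cells, since each layer cuts each existing cell by at most $\mathcal W$ hyperplanes.

The *utility* of an encoder $g_k$ is $\mathcal V[g_k(X^{(k)}),Y]$. DeepSuM maximizes the sum of the utilities subject to
$$g_k(X^{(k)})\sim\gamma_{d_k},\qquad \mathcal V[g_k(X^{(k)}),g_l(X^{(l)})]=0\quad(k\ne l),$$
and imposes these constraints through penalties.

### 2.3 Local Parameters

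Let $f$ be real valued and piecewise affine. On a cell where $f(x)=a^\top x+m$, define its *local parameter* by
$$\vartheta_f(x)=(m,|a|).$$
We call $m$ the intercept and $|a|$ the slope. They are the mean and standard deviation that this affine piece would have under $\gamma_p$ if it were used everywhere.

Each constraint asks two piecewise affine functions to have the same law. Normality compares an encoder with a linear function. Independence compares a sum of two encoders with the same sum on independent inputs. In both cases we compare the local parameters.

## 3 Theoretical Properties

### 3.1 Stability of the Local Parameters

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\xi\sim\gamma_p$, and let $f,\tilde f:\mathbb R^p\to\mathbb R$ be piecewise affine with $N$ cells and slopes at most $1$. Then*
$$d_{\rm BL}\big(\vartheta_f(\xi),\vartheta_{\tilde f}(\xi)\big)\le4\,d_{\rm BL}\big(f(\xi),\tilde f(\xi)\big)^{\alpha},\qquad \alpha=cN^{-10p}.$$

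The cells may be arbitrarily thin, and their parameters arbitrarily close. Our size bounds come from the polynomial dependence of $1/\alpha$ on $N$.

The proof writes the difference of the two densities as an output of a linear differential system. Such systems for Gaussian probabilities of polyhedra are known (Koyama, 2016). The main step, Lemma 1, shows that a small output stays small when its terms are reweighted by a Lipschitz function of their local parameters. Its integral identity is modelled on the Chern–Weil formula for the degree of a subbundle (see Simpson, 1988).

### 3.2 The Normality Constraint

**Assumption 1.** The response $Y$ takes $J\ge1$ values in a Euclidean space, each with positive probability. The input is $X=\mu_Y+\xi$, where $\xi\sim\gamma_p$ is independent of $Y$.

**Theorem 2.** *Suppose Assumption 1 holds. Let $g\in\mathcal G(N,L)$ take values in $\mathbb R^d$, and put $\varepsilon=d_{\rm TV}(g(X),\gamma_d)$. Then there are a matrix $A$ and a vector $b$ such that*
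$$\|g(X)-A\xi-b\|_2+\mathcal V[g(X),Y]\le CL\,\varepsilon^{\alpha},\qquad\alpha=c(JN)^{-10(p+1)}.$$
*Here $c>0$ is absolute, and $C$ depends only on $d$ and the law of $(X,Y)$.*

At fixed $N$ and $L$, a nearly normal representation is thus nearly an affine function of the noise. For $J=1$ the input is Gaussian, as in the simulations of Gao et al. (2025), and a strong normality penalty pushes the encoder towards their linear case.

### 3.3 The Independence Constraint

**Assumption 2.** The modalities $X^{(1)}\sim\gamma_{p_1}$ and $X^{(2)}\sim\gamma_{p_2}$ are jointly Gaussian with cross-covariance matrix $\Sigma$.

**Theorem 3.** *Suppose Assumption 2 holds. Let $g_k\in\mathcal G(N,L)$ take values in $\mathbb R^{d_k}$, with Jacobian $\nabla g_k$, and put $\varepsilon=\mathcal V[g_1(X^{(1)}),g_2(X^{(2)})]$. Then*
$$\mathbb E\big|\nabla g_1(X^{(1)})\,\Sigma\,\nabla g_2(X^{(2)})^\top\big|\le CL^2\varepsilon^{\alpha},\qquad\alpha=cN^{-20(p_1+p_2)-1}.$$
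*Here $c>0$ is absolute, and $C$ depends only on $d_1,d_2$.*

Linear encoders are independent exactly when the matrix in this display vanishes. Since the norm is inside the expectation, Theorem 3 limits how well nonlinear encoders can cancel positive correlation on some cells against negative correlation on others. It does not use the normality constraint.

## 4 Case Studies

### 4.1 Two-Sided Bounds

We consider real-valued encoders in two models. All noise variables below are standard normal and independent of each other and of $Y$.

**Scenario 1 (classification).** Let $Y$ be uniform on $\{-1,1\}$, and let $X=(S,U)$ with $S=Y+\xi_1$. If $F_S$ is the distribution function of $S$, then $g^*(X)=\Phi^{-1}(F_S(S))$ is a sufficient standard normal representation. Put $v_1=\mathcal V[g^*(X),Y]>0$ and
$$\varepsilon_1(N)=\inf\{d_{\rm TV}(g(X),\gamma_1):\ g\in\mathcal G(N,L),\ \mathcal V[g(X),Y]\ge v\}.$$

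**Scenario 2 (one shared factor).** Let $Y\sim\gamma_1$ and $S_k=\frac35Y+\frac45\xi_k$. The modalities are $X^{(1)}=S_1$ and $X^{(2)}=(S_2,U_1,U_2)$. Put
$$\varepsilon_2(N)=\inf\Big\{\mathcal V[g_1(X^{(1)}),g_2(X^{(2)})]:\ g_k\in\mathcal G(N,L),\ \min_k\mathcal V[g_k(X^{(k)}),Y]\ge v\Big\}.$$

**Theorem 4.** *There is $v_2>0$ such that the following holds. Fix $L\ge1$, and fix $0<v<v_i$ in Scenario $i$. There are $c,C>0$ such that, for all large $N$,*
$$e^{-CN^{30}}\le\varepsilon_1(N)\le e^{-cN},\qquad e^{-CN^{81}}\le\varepsilon_2(N)\le e^{-cN}.$$
*The upper bounds are achieved by $1$-Lipschitz ReLU networks of width $O(N)$ with at most two hidden layers.*

At any fixed depth of at least two, the width needed for accuracy $\varepsilon$ in these models therefore lies between $(\log(1/\varepsilon))^{c}$ and $C\log(1/\varepsilon)$ for small $\varepsilon$. The upper bounds also show that, with a prefactor independent of $N$, any valid exponent in Theorem 2 or Theorem 3 is $O(1/N)$.

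The constructions match moments and then add Gaussian noise, an idea used by Wu and Verdú (2010). A bang-bang argument in the tradition of Krein and Nudelman (1977) keeps the Lipschitz constant bounded. Bailey and Telgarsky (2018) earlier obtained polylogarithmic size for transport between uniform and normal laws by deep networks. Our encoders have bounded depth and only logarithmically many cells.

The Lipschitz restriction cannot be removed. In Scenario 1, the encoder $\mathrm{median}(LS,U,-U)$ has six cells. As $L\to\infty$, it agrees with probability tending to one with $\mathrm{sign}(S)|U|$, which is standard normal and depends on $Y$.

### 4.2 The Penalty Weight

The consistency theorem of Gao et al. (2025) uses bounded penalty weights. In Scenario 1 we can locate how far the weight may grow at the population level. Consider their single-modality objective
$$F(g)=-\mathcal V[g(X),Y]+\lambda_N\,\mathbb D(g(X),\gamma_1),\qquad\lambda_N\ge1,$$
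where the $f$-divergence $\mathbb D$ is the squared Hellinger distance.

**Corollary 1.** *In Scenario 1, fix $L\ge1$ and let $\mathcal E_N=\inf_{g\in\mathcal G(N,L)}F(g)-F(g^*)$.*

(i) *If $\log\lambda_N=o(N)$, then $\limsup\mathcal E_N\le0$.*

(ii) *If $N^{-30}\log\lambda_N\to\infty$, then $\mathcal E_N\to v_1$, the excess risk of the pure noise encoder $g(X)=U$.*

## 5 Conclusion and Discussion

We have bounded how accurately Lipschitz ReLU encoders can meet the two DeepSuM constraints on Gaussian data. In the models of Section 4, the least violation compatible with a fixed utility is $\exp(-N^{\Theta(1)})$. The constraints there cannot be enforced arbitrarily well at a fixed size, although logarithmic width already gives high accuracy.

Several questions remain. First, we do not determine the power of $N$, and we have not optimized the exponents 30 and 81. Second, our exponent deteriorates exponentially with the input dimension, and with depth when size is measured by width. Third, the results concern population quantities and use the Gaussian density in an essential way. They do not cover the compactly supported inputs assumed in the consistency theorem of Gao et al. (2025), and they do not contradict that theorem.

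## Appendix A. A Lemma on Linear Differential Systems

In Appendices A and B, the letters $C,c$ denote positive absolute constants.

**Lemma 1.** *Let $M\ge2$. Let $A=\mathrm{diag}(a_i)$, $B=\mathrm{diag}(b_i)$ and $\Gamma$ be real $M\times M$ matrices of operator norm at most $1$, with*
$$\Gamma_{ij}\ne0\ \Longrightarrow\ b_i-b_j=\Gamma_{ij}^2.\tag{2}$$
*Let $u:\mathbb C\to\mathbb C^M$ solve $u'=(A+\Gamma+tB)u$ with $|u(0)|\le1$, and let $\ell$ be a real unit vector. Let $\Psi=\mathrm{diag}(\psi_i)$ satisfy*
$$|\psi_i|\le1,\qquad|\psi_i-\psi_j|\le|a_i-a_j|+|b_i-b_j|.$$
*If $0<\kappa\le(10M)^{-4}$ and $|\ell^\top u(t)|\le\kappa^{600M^9}$ for all complex $|t|\le2$, then*
$$|\ell^\top\Psi u(0)|\le CM\kappa^{1/6}.$$

*Proof.* Put $H(t)=A+\Gamma^\top+tB$ and
$$D=M^2,\qquad\eta=\kappa^{3M},\qquad R=\eta^{-2(D+1)^2},\qquad\theta=R^{-20D}.$$
Since $360MD^2(D+1)^2\le600M^9$, we have $|\ell^\top u|\le\theta^{3D}$ on $|t|\le2$. For a vector polynomial, $\|\cdot\|$ denotes the sum of the norms of its coefficients. Integrals over plane regions are with respect to area.

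*Step 1: an almost invariant family of subspaces.* Define $\ell_0=\ell$ and $\ell_{j+1}=\ell_j'+H\ell_j$, so that $\ell_j^\top u=(\ell^\top u)^{(j)}$. For $j\le M$ we have $\deg\ell_j\le j$ and $\|\ell_j\|\le(2M)^M$.

Let $W_j=\ell_0\wedge\dots\wedge\ell_{j-1}$ and $w_j=\|W_j\|$. Then $\deg W_j\le D$, $w_0=w_1=1$ and $w_{M+1}=0$. Take the least $k\ge1$ with
$$w_{k+1}w_{k-1}\le\theta w_k^2.$$
By minimality, $w_{j+1}/w_j\ge\theta^j$ for $j<k$. Hence $w_k\ge\theta^D$. Put $W=W_k/w_k$.

Pairing $W$ with a suitable unit vector gives a scalar polynomial $w$ with $\|w\|\ge1/(D+1)$. If $z_j$ are its zeros, then
$$|W(t)|\ge|w(t)|\ge\|w\|\prod_j\frac{|t-z_j|}{1+|z_j|}.$$
Let $E$ be the union of the discs of radius $R^{-4}$ about these zeros. Its area is at most $\pi DR^{-8}$, and
$$|W(t)|\ge\frac{(3R^5)^{-D}}{D+1}\ge R^{-6D}\qquad(|t|\le R,\ t\notin E).\tag{3}$$

Let $\Pi(t)$ be the orthogonal projection onto the span of $\ell_0(t),\dots,\ell_{k-1}(t)$ when $W(t)\neq0$. Dividing $W$ by the common factor of its coordinates extends $\Pi$ smoothly to all of $\mathbb C$. Note that $\Pi\ell=\ell$. With $\partial,\bar\partial$ the Wirtinger derivatives, set
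$$P=\partial\Pi,\qquad Q=(I-\Pi)H\Pi.$$
Differentiating $\Pi\ell_j=\ell_j$ and $\Pi^2=\Pi$, and using $\bar\partial\Pi=P^*$, gives
$$P=(I-\Pi)P\Pi,\qquad P\ell_j=(I-\Pi)\ell_j'\quad(j<k).$$

Thus $(P+Q)\ell_j=(I-\Pi)\ell_{j+1}$, which vanishes for $j<k-1$. The distance from $\ell_j$ to the span of its predecessors is $|W_{j+1}|/|W_j|$. Consequently, if $|t|\le R$ and $|W(t)|\ge R^{-6D}$, then
$$|P+Q|=\frac{|W_{k+1}||W_{k-1}|}{|W_k|^2}\le\frac{\theta R^{2D}}{|W|^2}\le R^{-6D}.\tag{4}$$

Differentiating the exterior product shows that $|P|=\mathrm{dist}(W',\mathbb CW)/|W|$. Equivalently, $|P|^2=\partial\bar\partial\log|W|^2$ away from the zeros of $W$. Green's formula, applied after removing the common factor, gives $\int_{\mathbb C}|P|^2\le\pi D$.

We also have $|Q|\le R^2$ on $|t|\le R$. Using (4) outside $E$ and Cauchy–Schwarz on $E$, we obtain
$$\int_{|t|\le R}|P+Q|\le\pi R^{2-6D}+\pi DR^{-4}+\pi DR^{-6}\le R^{-3}.\tag{5}$$

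*Step 2: a good circle.* Let $\nu_i(t)=a_i+tb_i$. For each pair $i<j$, write $x=|a_i-a_j|$ and $y=|b_i-b_j|$, and exclude the radii $\rho$ for which
$$x/2<\rho y<2x\qquad\text{or}\qquad\kappa/2<\rho\max(x,\rho y)\le20\kappa.$$
Also exclude $\rho$ if the norms of two nonzero monomials of $W$ have ratio in $(\eta,1/\eta)$ on $|t|=\rho$.

In the variable $\log\rho$, the excluded set has length at most
$$\tfrac12M^2\log160+D(D+1)\log(1/\eta)<\log R.$$
Fix a remaining $\rho\in[1,R]$. On $|t|=\rho$, the distance $|\nu_i-\nu_j|$ is within a factor $2$ of $\max(x,\rho y)$. Hence:

(a) $|\nu_i-\nu_j|\ge\rho|b_i-b_j|/2$ on the circle.

(b) For each pair, either $|\nu_i-\nu_j|\le\kappa/\rho$ on the whole circle, or $|\nu_i-\nu_j|>10\kappa/\rho$ on the whole circle.

Moreover, one monomial $W^\circ$ of $W$, of degree $j$ say, exceeds each of the others by a factor of at least $1/\eta$. Therefore $|W|\ge|W^\circ|/2\ge1/(2D+2)$ and $|tW'-jW|\le D^2\eta|W^\circ|$. It follows that $|P|\le2D^2\eta/\rho$. By (4),
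$$|Q|\le3D^2\eta/\rho<(\kappa/4)^M/\rho\qquad(|t|=\rho).\tag{6}$$

*Step 3: a small contour integral.* Fix $t$ on this circle, and suppose that $|z-\nu_i|\ge\kappa/\rho$ for all $i$. Expand $(z-H)^{-1}$ in powers of $\Gamma^\top$. By (2), the terms correspond to paths along which $b_i$ is strictly monotone, so there are at most $2^M$ of them. The weight of a path is the product of its entries of $\Gamma$, divided by the product of $z-\nu_i$ over its vertices.

On a given path, let $i_*$ minimize $|z-\nu_i|$. For any other vertex $i$, let $r$ be the entry on the edge leading from $i$ towards $i_*$. By (a), (2) and monotonicity,
$$|z-\nu_i|\ge|\nu_i-\nu_{i_*}|/2\ge\rho r^2/4.$$
Taking the geometric mean with the bound $\kappa/\rho$ gives $|z-\nu_i|\ge|r|\sqrt\kappa/2$. Thus
$$|(z-H)^{-1}|\le2^M\frac\rho\kappa\Big(\frac2{\sqrt\kappa}\Big)^{M-1}\le\rho(4/\kappa)^M.$$
Together with (6), this shows that every eigenvalue of $H-Q$ is within $\kappa/\rho$ of some $\nu_i$.

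The matrix $H-Q$ preserves the range of $\Pi$, and its restriction there has trace $\tau(t)=\mathrm{tr}(\Pi H)$. The first alternative in (b) is an equivalence relation. Choose one $\nu_i$ from each class. Each eigenvalue of the restriction is within $2\kappa/\rho$ of exactly one representative, and by continuity the number near each representative is constant along the circle. So $\tau$ is within $2M\kappa/\rho$ of a fixed affine function of $t$, and
$$\Big|\oint_{|t|=\rho}\tau\,dt\Big|\le4\pi M\kappa.\tag{7}$$

*Step 4: the subspace is almost constant.* Since $H$ is holomorphic,
$$\bar\partial\tau=\mathrm{tr}(P^*H)=\mathrm{tr}(P^*Q)=\mathrm{tr}\big((P+Q)^*Q\big)-|Q|^2.$$
Stokes' theorem, (5) and (7) give
$$\int_{|t|\le\rho}|Q|^2\le2\pi M\kappa+R^{-1}\le7M\kappa.$$

Let $\Omega$ be the unit disc and $\zeta=\sqrt{M\kappa}$. Then $\int_\Omega|Q|\le C\zeta$, and (5) gives $\int_\Omega|P|\le C\zeta$. By the $L^1$ Poincaré inequality, some value $\Pi_1=\Pi(t_1)$ satisfies
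$$\int_\Omega|\Pi-\Pi_1|\le C\zeta.\tag{8}$$
Write $\delta(Z)=|(I-\Pi_1)Z\Pi_1|$. We obtain $\int_\Omega\delta(H(t))\le C\zeta$. As $H$ is affine in $t$,
$$\delta(B)+\delta(A+\Gamma^\top)\le C\zeta.$$

We next remove $\Gamma$ by averaging. For Hermitian $Z$ we have $|[Z,\Pi_1]|=\sqrt2\,\delta(Z)$, so $|[e^{isB},\Pi_1]|\le C|s|\zeta$ for real $s$. With $T=\kappa^{-1/3}$, the matrix
$$\tilde A=\frac1T\int_0^Te^{isB}(A+\Gamma^\top)e^{-isB}\,ds$$
therefore satisfies $\delta(\tilde A)\le CT\zeta$. By (2), a nonzero entry $r$ of $\Gamma^\top$ gives an entry of $\tilde A-A$ of modulus at most
$$|r|\min\{1,2/(Tr^2)\}\le\sqrt{2/T}.$$
Hence $\delta(A)\le CM\kappa^{1/6}$. Comparing commutators entry by entry now yields
$$\delta(\Psi)\le|[\Psi,\Pi_1]|\le|[A,\Pi_1]|+|[B,\Pi_1]|\le CM\kappa^{1/6}.\tag{9}$$

*Step 5: conclusion.* Let $t\in\Omega\setminus E$. By Cramer's rule and (3), a unit vector in the range of $\Pi(t)$ is a combination of $\ell_0(t),\dots,\ell_{k-1}(t)$ with coefficients of modulus at most $(2M)^D\theta^{-D}R^{6D}$. Cauchy's estimate gives $|\ell_j^\top u|\le M!\,\theta^{3D}$. Hence $|(\Pi(t)y)^\top u(t)|\le\theta$ whenever $|y|\le1$.

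Take $y=\Pi_1\Psi\ell$. Since $|u|\le e^3$ on $\Omega$, the mean value property, (8) and the area bound for $E$ give $|y^\top u(0)|\le C\zeta$. Finally, $|\Psi\ell-y|\le\delta(\Psi)$ because $\Pi_1\ell=\ell$. The lemma follows from (9). ∎

## Appendix B. Proof of Theorem 1

Put $M=4N^p$ and $\varepsilon=d_{\rm BL}(f(\xi),\tilde f(\xi))$.

*Step 1: a differential system for the densities.* Any two cells of a function are separated by a hyperplane. Since the cells cover the space up to a null set, each is an intersection of at most $N$ half-spaces.

Let $\mathcal P\subset\mathbb R\times\mathbb R^q$ be a full-dimensional polyhedron, and put $v(t)=\gamma_q\{w:(t,w)\in\mathcal P\}$. Away from the at most two endpoints of its projection on the $t$-axis, $v$ is continuous and
$$v'(t)=\sum_jr_j\,\phi(\beta_j+r_jt)\,v_j(t).$$
The sum is over the facets given by constraints $e_j^\top w\le\beta_j+r_jt$ with $|e_j|=1$ and $r_j\ne0$. The function $v_j$ is defined in the same way from the facet, viewed as a polyhedron in $\mathbb R\times e_j^\perp$. For $q=0$ the sum is empty.

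To verify the formula, apply the divergence theorem to the field $\varphi(t)\phi_q(w)\partial_t$, where $\varphi$ is a test function and $\phi_q$ is the density of $\gamma_q$. On the $j$-th facet, the $t$-component of the outward normal times surface measure is $-r_j\,dt\,dw'$, with $w'\in e_j^\perp$.

Now take a nonconstant cell on which the function equals $m_i+s_ie^\top x$, with $|e|=1$. Use the function value $t$ and the component of $x$ in $e^\perp$ as coordinates. The cell contributes the density
$$p_i(t)=s_i^{-1}\phi\big((t-m_i)/s_i\big)v_i(t).$$

Make the nonconstant cells of $f$ and $\tilde f$ the roots of a forest, and repeatedly take the facets above as children. There are at most $2N(1+N+\dots+N^{p-1})\le M$ nodes. Each node has a function $0\le v_i\le1$ and an affine function $z_i(t)=r_i(t-t_i)$, the argument of its factor $\phi$. For a root, $r_i=1/s_i$ and $t_i=m_i$.

Call a point *exceptional* if it is one of the $t_i$, one of the projection endpoints, or the value on a constant cell. There are at most $4M$ such points. Let $\Delta(t)=\mathbb P(f(\xi)\le t)-\mathbb P(\tilde f(\xi)\le t)$. Away from the exceptional points,
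$$\Delta'=\sum_{i\text{ root}}\sigma_ir_i\phi(z_i)v_i,\qquad v_i'=\sum_{j\text{ child of }i}r_j\phi(z_j)v_j,\tag{10}$$
where $\sigma_i=1$ for cells of $f$ and $\sigma_i=-1$ for cells of $\tilde f$.

Fix a test function $\psi$ on $\mathbb R^2$ as in the definition of $d_{\rm BL}$. For each root put $\chi_i(t)=\psi(m_i,s_i)-\psi(t,0)$. On constant cells $\vartheta_f=(f,0)$, so
$$|\mathbb E\psi(\vartheta_f(\xi))-\mathbb E\psi(\vartheta_{\tilde f}(\xi))|\le\varepsilon+\Big|\int\sum_{i\text{ root}}\sigma_ip_i\chi_i\,dt\Big|.\tag{11}$$

*Step 2: a local estimate.* Suppose that
$$\Lambda\ge C_0M^9,\qquad\varepsilon\le\Lambda^{-C_1M^9},\tag{12}$$
where first $C_1$ and then $C_0$ are chosen large. Fix $t_0$ at distance at least $\Lambda^{-2}$ from all exceptional points. Put $h=\Lambda^{-5}$ and $I_0=[t_0-h,t_0+h]$.

Call a node *remote* if $|z_i(t_0)|>\Lambda$, and delete all remote nodes together with their descendants. Every remaining node has $|r_i|\le\Lambda^3$. We claim that
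$$\Big|\sum_{\text{remaining roots}}\sigma_ip_i(t_0)\chi_i(t_0)\Big|\le\Lambda^{-3}.\tag{13}$$
We may assume that the number $n_0$ of remaining roots is positive.

Solve (10) on the remaining forest with the original values at $t_0$. This gives entire functions $\hat v_i$ and $\hat\Delta$. The integral $\int_{I_0}|r_j|\phi(z_j)$ is always at most $1$. For a remote node it is at most $e^{-\Lambda^2/8}$, because $|z_j|\ge\Lambda/2$ on $I_0$. Induction from the leaves gives
$$\sup_{I_0}|\Delta-\hat\Delta|\le Me^{-\Lambda^2/8}.$$

Let $j\preceq i$ range over the path from the root $i_0$ of $i$ to $i$, including both ends. Define
$$u_i(z)=\Lambda^{-4}r_{i_0}\Big(\hat v_i\prod_{j\preceq i}\phi(z_j)\Big)(t_0+hz).$$
Then $u'=(A+\Gamma+zB)u$, where
$$a_i=-h\sum_{j\preceq i}r_jz_j(t_0),\qquad b_i=-h^2\sum_{j\preceq i}r_j^2,$$
and $\Gamma_{ij}=hr_j$ if $j$ is a child of $i$, with all other entries zero. Condition (2) holds. Since $M\le\Lambda$, the three matrices and $u(0)$ have norm at most $1$. Add zero coordinates to reach dimension $M$.

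Let $\ell_i=\sigma_i/\sqrt{n_0}$ at the roots and $\ell_i=0$ elsewhere. The entire function
$$G(z)=n_0^{-1/2}\Lambda^6\int_{t_0}^{t_0+hz}\hat\Delta$$
satisfies $G''=\ell^\top u$. Testing $d_{\rm BL}$ on a ramp function shows that $|\int_{t_0}^t\Delta|\le\varepsilon$ for $t\in I_0$. Thus, on $[-1,1]$,
$$|G|\le\varepsilon':=\Lambda^6\big(\varepsilon+Me^{-\Lambda^2/8}\big)\le2\Lambda^{6-C_1M^9}.$$

The differential system bounds $G''$ by an absolute constant on $|z|\le4$. Since $G(0)=0$ and $|G(1)|\le1$, it follows that $|G|\le C$ there. The two-constants theorem (Ransford, 1995), applied in this disc slit along $[-1,1]$, gives $|G|\le C(\varepsilon')^c$ on $|z|\le3$. By Cauchy's estimate, $|\ell^\top u|\le C(\varepsilon')^c$ on $|z|\le2$. For large $C_1$, Lemma 1 therefore applies with $\kappa=\Lambda^{-144}$.

At a root we have
$$s_i=h|b_i|^{-1/2},\qquad m_i=t_0-ha_i/b_i,\qquad b_i\le-h^2,\qquad|a_i|\le1,$$
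where the third relation uses $s_i\le1$. Hence the numbers $\psi_i=h^3\chi_i(t_0)/2$ satisfy the conditions of Lemma 1 on the roots. Extend them to all coordinates by Lipschitz extension in $(a_i,b_i)$, followed by truncation to $[-1,1]$. The lemma bounds the left side of (13) by $CM^{3/2}\Lambda^{19}\kappa^{1/6}\le\Lambda^{-3}$, as claimed.

*Step 3: integration.* The set of $t_0$ at which some root is not remote has length at most $2M\Lambda$. So the terms covered by (13) contribute at most $2M\Lambda^{-2}$ to (11). For each root, the omitted contributions are bounded as follows.

- The points where the root is remote contribute at most $4e^{-\Lambda^2/2}$.
- The points within $\Lambda^{-2}$ of an exceptional point have total length at most $8M\Lambda^{-2}$. If $s_i>1/\Lambda$, then $p_i\le\Lambda$, and they contribute at most $16M/\Lambda$.
- If $s_i\le1/\Lambda$, then $\int p_i|\chi_i|\le\int p_i(t)(|t-m_i|+s_i)\,dt\le2/\Lambda$.

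Thus (12) implies that (11) is at most $CM^2/\Lambda$.

If $\varepsilon=0$, let $\Lambda\to\infty$. Otherwise put $\omega=\varepsilon^\alpha$. The theorem is trivial if $\omega\ge1/2$. If $\omega<1/2$, take $\Lambda=\omega^{-C_2M}$, with $C_2$ so large that $\Lambda\ge C_0M^9$ and $CM^2/\Lambda\le\omega$. The second condition in (12) holds when $1/\alpha\ge C_1C_2M^{10}$. This is true for $\alpha=cN^{-10p}$ with $c$ small. ∎

## Appendix C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We first prove the $L^2$ bound, for which we may treat each coordinate separately and assume $d=1$.

Generate $Y$ by thresholding an additional standard normal variable. Then $f=g(\mu_Y+\xi)/L$ is piecewise affine on $\mathbb R^{p+1}$, with $JN$ cells and slopes at most $1$. Compare it with $\tilde f=\xi_1/L$, whose local parameter is $(0,1/L)$. Let $\omega=\varepsilon^{\alpha_0}$, where $\alpha_0=c(JN)^{-10(p+1)}$ is the exponent from Theorem 1. That theorem gives
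$$\mathbb E\min\{1,|\vartheta_f-(0,1/L)|\}\le8\omega.\tag{14}$$

Write $g(x)=a(x)^\top x+b(x)$, with $a,b$ constant on cells, and put
$$e_y(x)=\min\{1,|a(x)^\top\mu_y+b(x)|/L\}.$$
By (14), $\mathbb Ee_y(\mu_y+\xi)\le C\omega$. Cauchy–Schwarz with the Gaussian likelihood ratio gives $\mathbb Ee_y(\mu+\xi)\le C\omega^{1/2}$ for every $\mu$ in the convex hull of the class means. Also,
$$|a(x)^\top(\mu_y-\mu_{y'})|\le CL\,\big(e_y(x)+e_{y'}(x)\big).$$
Fix a class $y_0$ and let $g_0(\xi)=g(\mu_{y_0}+\xi)$. Integrating along the segments between the means yields
$$\|g(X)-g_0(\xi)\|_2\le CL\omega^{1/4}.\tag{15}$$

Couple $g(X)$ with a standard normal $Z$ so that they differ with probability $\varepsilon$. For every real $t$,
$$\mathbb E(g(X)-t)^2\ge\mathbb E(Z-t)^2-\sqrt\varepsilon\,\big(\mathbb E(Z-t)^4\big)^{1/2}\ge(1+t^2)(1-\sqrt{3\varepsilon}).$$
With (15), this gives $\mathrm{var}(g_0)\ge1-CL\omega^{1/4}$. On the other hand, (14) gives $\mathbb E|\nabla g_0|^2\le1+CL^2\omega$.

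By the Hermite expansion, the squared $L^2$ distance from $g_0$ to the affine functions is at most
$$\mathbb E|\nabla g_0|^2-\mathrm{var}(g_0)\le CL^2\omega^{1/4}.$$
This and (15) prove the $L^2$ bound with $\alpha=\alpha_0/8$. Since $A\xi+b$ is independent of $Y$, the utility bound follows from (1). ∎

*Proof of Theorem 3.* Put $p=p_1+p_2$. Fix unit vectors $e_k\in\mathbb R^{d_k}$, and let $Z_k=e_k^\top g_k(X^{(k)})/(2L)$. Define
$$K(x,y)=\mathrm{cov}\big(1\{Z_1\le x\},1\{Z_2\le y\}\big).$$
The identity $|x-x'|=\int(1\{x\le t\}-1\{x'\le t\})^2dt$ and Gaussian concentration give
$$\mathcal V[Z_1,Z_2]=4\iint K^2,\qquad|K(x,y)|\le e^{-\max\{(x-\mathbb EZ_1)^2,\,(y-\mathbb EZ_2)^2\}/2}.\tag{16}$$
Write $V=\mathcal V[Z_1,Z_2]$. By Hölder's inequality,
$$\iint|K|\le\Big(\iint K^2\Big)^{1/3}\Big(\iint|K|^{1/2}\Big)^{2/3}\le CV^{1/3}.$$

For $\beta\in[0,1]$, let $f=Z_1+\beta Z_2$, and let $\tilde f$ be the same expression with independent modalities. Both are piecewise affine functions of a standard normal vector in $\mathbb R^p$, with $N^2$ cells and slopes at most $1$. For smooth $\varphi$ with bounded second derivative, Hoeffding's identity reads
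$$\mathbb E\varphi(f)-\mathbb E\varphi(\tilde f)=\beta\iint\varphi''(x+\beta y)K(x,y)\,dx\,dy.$$
Mollifying a Lipschitz test function at scale $h$ gives $d_{\rm BL}(f,\tilde f)\le2h+CV^{1/3}/h$. Hence $d_{\rm BL}(f,\tilde f)\le CV^{1/6}$.

Let $a_k$ be the gradient of $Z_k$ with respect to $X^{(k)}$, and put $q=a_1^\top\Sigma a_2$. The slope $s$ of $f$ satisfies
$$s^2=|a_1|^2+2\beta q+\beta^2|a_2|^2.$$
The squared slopes $\tilde s^2$ of $\tilde f$ have no term linear in $\beta$. For each of the at most $N^4$ pairs of cells, $s^2-\tilde s^2$ is therefore a polynomial in $\beta$ of degree at most two, with linear coefficient $2q$.

By Lagrange interpolation at three points, the set of $\beta\in[0,1]$ where this polynomial has modulus below $\delta|q|$ has length at most $C\sqrt\delta$. We can thus choose $\beta$ so that $|s-\tilde s|\ge cN^{-8}|q|$ for all pairs.

Apply Theorem 1, taking as test function the distance from the slope to the set of slopes of $\tilde f$, capped at $1$. This gives $\mathbb E|q|\le CN^8V^{\alpha_0/6}$ with $\alpha_0=cN^{-20p}$. Since $\mathbb E|q|\le1$, taking the $N$-th root gives $\mathbb E|q|\le CV^{\alpha}$ with $\alpha=\alpha_0/(6N)$.

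Finally, average over independent uniform unit vectors $e_1,e_2$. The average of $|e_k^\top z|$ is $c_{d_k}|z|$ with $c_{d_k}\le1$, so the average of $V$ is $c_{d_1}c_{d_2}\varepsilon/(4L^2)\le\varepsilon$. The average of $|e_1^\top Ze_2|$ is a norm on $d_1\times d_2$ matrices $Z$. Jensen's inequality completes the proof. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

**Lemma 2.** *Let $w$ be positive and continuous on $[a,b]$, and let $T$ be nondecreasing and $L$-Lipschitz there. For every $k\ge1$ there is a nondecreasing $L$-Lipschitz function $h$, with at most $3k+2$ affine pieces, that agrees with $T$ at both endpoints and satisfies $\int h^jw=\int T^jw$ for $j\le k$.*

*Proof.* The nondecreasing $L$-Lipschitz functions with $h(a)=T(a)$ form a compact convex set $\mathcal K$. Define
$$\Theta(h)=\Big(h(b),\int hw,\dots,\int h^{k+1}w\Big).$$
Choose $h\in\mathcal K$ to maximize the last coordinate, subject to the other coordinates agreeing with those of $\Theta(T)$.

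The convex set $\Theta'(h)(\mathcal K-h)$ contains no neighbourhood of $0$. Otherwise, using a simplex around $0$, we could choose $h_y\in\mathcal K$ continuously for $y$ in a small ball so that
$$\Theta(h+\delta(h_y-h))=\Theta(h)+\delta y+O(\delta^2).$$
Brouwer's theorem would then put $\Theta(h)$ in the interior of $\Theta(\mathcal K)$, contradicting maximality.

A supporting hyperplane at $0$ gives a number $\beta$ and a polynomial $q$ of degree at most $k$, not both zero, such that
$$\int\sigma\,(\tilde h'-h')\le0\quad\text{for all }\tilde h\in\mathcal K,\qquad\sigma(x)=\beta+\int_x^bq(h)\,w.$$
Thus, almost everywhere, $h'=L$ where $\sigma>0$ and $h'=0$ where $\sigma<0$.

If $q=0$, then $h$ is affine. Otherwise, since $h$ is monotone, $q(h)$ vanishes on at most $k$ intervals or points, on each of which $h$ is constant. On each of the at most $k+1$ remaining intervals, $\sigma$ is strictly monotone, so $h$ has at most two pieces. ∎

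*Lower bounds in Theorem 4.* In Scenario 1, Theorem 2 with $p=J=2$ gives $v\le CL\varepsilon^{cN^{-30}}$ for the violation $\varepsilon$ of any admissible encoder. This is the first lower bound.

In Scenario 2, put $A_k=|\partial g_k/\partial S_k|/L\le1$. Theorem 3 gives $\mathbb EA_1A_2\le C\varepsilon^\alpha$ with $\alpha=cN^{-81}$. The correlation of $S_1$ and $S_2$ is $9/25<1/2$, so the product of their laws has a square-integrable density with respect to their joint law. Cauchy–Schwarz gives $\mathbb EA_1\,\mathbb EA_2\le C\varepsilon^{\alpha/2}$.

By the Gaussian Poincaré inequality in $S_k$, the representation $g_k(X^{(k)})$ is within $L(\mathbb EA_k)^{1/2}$ in $L^2$ of a variable independent of $Y$. Now (1) gives $v\le CL\varepsilon^{\alpha/8}$, which is the second lower bound.

*Upper bound in Scenario 1.* Let $T=\Phi^{-1}\circ F_S$. The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave, so
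$$F_S'(x)=\mathbb E\,\mathcal I(\Phi(x-Y))\le\mathcal I(F_S(x)).$$
Hence $0<T'\le1$. Apply Lemma 2 on $[-k,k]$ with $w=F_S'$, and extend the resulting function $h_k$ by constants. Let $T_k$ be the same extension of $T|_{[-k,k]}$. Then $h_k(S)$ and $T_k(S)$ have the same first $k$ moments. Both have mean zero, so $|h_k(x)|$ and $|T_k(x)|$ are at most $|x|+C$.

For $0<r<1$, define
$$g(X)=r\,h_k(S)+\sqrt{1-r^2}\,U.$$
This is a $1$-Lipschitz network with one hidden layer and at most $3k+4$ cells.

Let $H_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of $g(X)$ is
$$\phi(x)\sum_jr^j\,\mathbb EH_j(h_k(S))\,H_j(x),$$
and the same formula holds for $T_k$. Cramér's inequality $|H_j(z)|\le Ce^{z^2/4}$ bounds all the expectations uniformly. The terms with $j\le k$ agree in the two expansions, and using $T$ in place of $T_k$ gives exactly $\gamma_1$. Therefore
$$d_{\rm TV}(g(X),\gamma_1)\le\frac{Cr^k}{1-r}+\mathbb P(|S|>k).$$

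The moments of $h_k(S)$ converge to those of $\gamma_1$, so its quantiles converge. By monotonicity $h_k\to T$ pointwise, and by domination $h_k(S)\to T(S)$ in $L^2$. By (1), the utility is at least $v_1-C\sqrt{1-r}-o(1)$. Fix $r$ close enough to $1$ and take $k=\lfloor(N-4)/3\rfloor$.

*Upper bound in Scenario 2.* Write $\langle x\rangle=\max\{-1,\min\{1,x\}\}$, and now let $T=4\Phi-2$. This function is $2$-Lipschitz, and $T(U_1)$ is uniform on $[-2,2]$. Apply Lemma 2 on $[0,k]$ with $w=\phi$. Extend $h_k$ by a constant to $[k,\infty)$, and then to an odd function. Define
$$g_1=|S_1|,\qquad g_2=\tfrac13\Big(\big\langle h_k(U_1)+\langle S_2\rangle\big\rangle+U_2\Big).$$
These are $1$-Lipschitz networks with at most two hidden layers and $O(k)$ cells. Let $g_2^*$ be defined with $T$ in place of $h_k$.

Given $(Y,S_1,S_2)$, the variable $\langle T(U_1)+\langle S_2\rangle\rangle$ has density $1/4$ on $(-1,1)$ and masses $(1\pm\langle S_2\rangle)/4$ at $\pm1$. By symmetry, $\langle S_2\rangle$ has conditional mean zero given $|S_1|$. Hence $g_2^*$ is independent of $g_1$.

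We have $\mathrm{cov}(g_2^*,Y)=\mathbb E[\langle S_2\rangle Y]/6>0$, and $g_1$ also depends on $Y$. So
$$v_2=\min\{\mathcal V[g_1,Y],\mathcal V[g_2^*,Y]\}>0.$$
As before, $h_k(U_1)\to T(U_1)$ in $L^2$, so both utilities exceed $v$ for large $k$.

Let $\varphi$ be the joint density of $(S_1,S_2)$. Given $h_k(U_1)=t\in[0,2]$, the density of $(S_1,3g_2)$ at $(x,z)$ is
$$\phi(z-t+1)\int_{-\infty}^{-1}\varphi(x,s)\,ds+\int_{-1}^{1-t}\phi(z-t-s)\varphi(x,s)\,ds+\phi(z-1)\int_{1-t}^\infty\varphi(x,s)\,ds.$$
This extends to an entire function of $t$, bounded by $Ce^{-c(x^2+z^2)}$ for $|t|\le4$. Its Taylor polynomial of degree $k$ therefore approximates it within $C2^{-k}$ in $L^1(dx\,dz)$, uniformly for $t\in[0,2]$. The interval $[-2,0]$ is symmetric.

Moment matching on $[0,k]$ and $[-k,0]$, together with the tail bound for $|U_1|>k$, gives
$$d_{\rm TV}\big((g_1,g_2),(g_1,g_2^*)\big)\le C2^{-k}.$$
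Apply (16) to the $1$-Lipschitz pair $(g_1,g_2)$. Its kernel satisfies $\sup|K|\le C2^{-k}$ and $\iint|K|\le C$, so $\mathcal V[g_1,g_2]\le C2^{-k}$. Taking $k$ proportional to $N$ completes the proof. ∎

*Proof of Corollary 1.* We have $d_{\rm TV}^2\le\mathbb D\le2d_{\rm TV}$ and $F(g^*)=-v_1$.

For (i), Theorem 4 gives $\inf F\le-v+4\lambda_Ne^{-cN}$ for each $v<v_1$ and all large $N$. The right side tends to $-v$.

For (ii), the noise encoder has $F=0$. Suppose that $g\in\mathcal G(N,L)$ has $F(g)\le0$. Then $\lambda_N\mathbb D\le\mathcal V[g(X),Y]\le CL$, and Theorem 2 gives
$$-F(g)\le\mathcal V[g(X),Y]\le CL\,(CL/\lambda_N)^{cN^{-30}}\to0$$
uniformly over such $g$. Hence $\inf F\to0$. ∎
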